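# On Accelerated Randomized Best-Response Schemes for Computing Equilibria in Large Stochastic Nash Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study diagonally dominant stochastic Nash games, whose best-response (BR) map is a contraction with modulus $\rho$. Known BR schemes ask each player to solve on the order of $\kappa\log(1/\epsilon)$ BR problems, where $\kappa=1/(1-\rho)$, and randomization has been regarded as a cost. We show that in games with many small players it yields a square-root acceleration, without any potential function, symmetry or aggregative structure. (i) We give a randomized scheme that needs only $O(\sqrt\kappa\log(1/\epsilon))$ best responses per player. It is a form of fictitious play with extrapolated responses, in which a small Gaussian perturbation conceals the times at which players move. (ii) We prove that every scheme, even a centralized and randomized one, needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ best responses per player, while deterministic synchronous schemes need $\Omega(\kappa\log(1/\epsilon))$. This determines the BR complexity of large contractive games up to an absolute constant. (iii) The acceleration persists when the responses are computed by stochastic approximation, with $O(1/\epsilon^2)$ stochastic gradient steps.

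## 1 Introduction

In a BR scheme, each player repeatedly minimizes its own cost against the announced strategies of its rivals. Facchinei and Pang [2] gave conditions under which the BR map is a contraction, and contraction also ensures the convergence of asynchronous updates [3]. Lei, Shanbhag, Pang and Sen [1] extended this theory to expectation-valued costs. They proved linear rates for synchronous, randomized and asynchronous inexact schemes. Their bounds deteriorate under randomization and asynchrony, and they left lower bounds for future research. Later work has treated variable sample sizes [4], nonsmooth games [5] and monotone games [6].

A best response in a stochastic game is the solution of a stochastic program, followed by a broadcast. The number of responses is therefore a basic measure of cost. For a contraction with modulus $\rho$, the available guarantees are of order $\kappa\log(1/\epsilon)$ responses per player, where $\kappa=1/(1-\rho)$.

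**Challenge and motivation:** Can this number be reduced? The existing evidence suggests that it cannot. Picard iteration is optimal among deterministic methods that evaluate the whole map [7, 8], even if they may query its derivatives [9]. Randomized block methods for fixed points and games [10–13] have, to our knowledge, no guarantee that is sublinear in $\kappa$ on this class. Accelerated coordinate descent [14, 15] needs a potential function. Variance reduction [16] needs an additive decomposition, which a general BR map lacks.

**An approach based on marginal responses:** As in fictitious play [17], each player announces a weighted average of its past plays. Its next play is the vector that must be averaged into its previous best response to obtain its current one. We call this the *marginal response*. An elementary identity shows that the passage from plays to marginal responses contracts a weighted sum of squared errors. The contraction survives when only a fraction of order $1/\sqrt\kappa$ of the players moves at a time, provided that two conditions hold:

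- Each player moves at nearly regular intervals.
- The responses computed by a player are a fair sample of those that it could have computed.

These conditions conflict, because regular moves are predictable, and a nonlinear game can react to the timing of a player's moves. We reconcile them by adding noise, which makes each player's timing almost invisible in the behavior of its rivals.

**Contributions:** Let $d$ be the effective population size defined in (1), which is of order $N$ in a mean-field game. Let $n$ bound the dimension of one player's strategy, and let $R$ bound the initial error.

*(i) Acceleration.* If $d$ exceeds $n\kappa^4$ by a logarithmic factor, then $O(\sqrt\kappa\log(R/\epsilon))$ responses per player suffice (Theorem 1). The number of time slots is of the same order as for synchronous BR. Smaller games enjoy a partial acceleration (Corollary 1).

*(ii) Optimality.* No scheme can improve this order (Theorem 2), and no deterministic synchronous scheme can accelerate at all (Proposition 2). Both statements hold within the class of games covered by (i).

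*(iii) Inexact responses.* The responses may be computed by stochastic approximation (SA), including in games with private recourse (Corollary 2).

| Update scheme | Best responses per player | Source |
|---|---|---|
| Deterministic synchronous | $\Theta(\kappa\log(R/\epsilon))$ | Picard iteration; Proposition 2 |
| Algorithm 1, large games | $O(\sqrt\kappa\log(R/\epsilon))$ | Theorem 1 |
| Any scheme | $\Omega(\sqrt\kappa\log(R/\epsilon))$ | Theorem 2 |

*Table 1: Summary of contributions.*

Several ingredients have precedents. The marginal response resembles a jackknife pseudo-value and operator extrapolation [18]. Identities related to Lemma 1 underlie inertial and anchored methods for monotone operators [19, 20]. Concealing one player by noise comes from joint differential privacy in large games [21], and using privacy to prevent sampling bias comes from adaptive data analysis [22]. The moment computation in Appendix B adapts an argument of Chatterjee [23]. Theorem 2 hides a chain behind random vectors, as in [24].

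**Organization:** Section 2 formulates the problem. Section 3 presents and analyzes the scheme, Section 4 proves the lower bounds, and Section 5 concludes. Two probabilistic lemmas are proved in the appendices.

**Notations:** The norm $\|\cdot\|$ is Euclidean, and $\|x\|_\infty=\max_i\|x_i\|$ for a strategy profile $x$. We write $t_+=\max\{t,0\}$. The letter $C$ denotes an absolute constant that may change from line to line. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem statement

There are $N\ge2$ players. Given $x_{-i}$, player $i$ solves
$$\min_{x_i\in X_i}\ f_i(x_i,x_{-i})+g_i(x_i),\qquad f_i(x)=\mathbb E[\psi_i(x;\xi)].$$
Here $g_i$ is a private cost, such as an expected recourse cost. Let $X=\prod_iX_i$.

**Assumption 1.**

(a) $X_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex, $n_i\le n$, and $g_i:\mathbb R^{n_i}\to\mathbb R$ is convex.

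(b) $f_i(\cdot,x_{-i})$ is differentiable and $\zeta_i$-strongly convex, with $\zeta_i>0$.

(c) $\|\nabla_{x_i}f_i(w,x_{-i})-\nabla_{x_i}f_i(w,y_{-i})\|\le\sum_{j\ne i}\zeta_{ij}\|x_j-y_j\|$ for all $w\in X_i$ and $x,y\in X$.

(d) With $a_{ij}=\zeta_{ij}/\zeta_i$ and $a_{ii}=0$, we have $\sum_ja_{ij}\le\rho<1$ for every $i$.

Part (d) is the strict diagonal dominance condition of [1, Assumption 5]. Put $\kappa=1/(1-\rho)$. An *effective population size* is any $d>0$ such that
$$a_{ij}\le\frac1d\quad\text{and}\quad\sum_k a_{kj}^2\le\frac1d\qquad\text{for all }i,j.\tag{1}$$
If $a_{ij}\le\rho/(N-1)$, as in the portfolio and capacity games of [1], we may take $d=N-1$. On a regular graph with equal weights we may take the degree.

### 2.2 Background on BR maps

Let $B_i(x)$ be the solution of player $i$'s problem, which does not depend on $x_i$. Adding the optimality conditions at $x$ and at $y$ and using Assumption 1 gives the standard bound (cf. [2])
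$$\|B_i(x)-B_i(y)\|\le\sum_ja_{ij}\|x_j-y_j\|.\tag{2}$$
Thus $B:X\to X$ is a $\rho$-contraction in $\|\cdot\|_\infty$. Its fixed point $x^*$ is the unique Nash equilibrium.

A *query* $(i,x)$ returns $B_i(x)$. A scheme may choose its queries adaptively and at random. It is *synchronous* if, in each round, all $N$ players respond to one common profile. The game is fixed before the scheme draws its random numbers.

**Lemma 1.** Let $P,m>0$, $c=(Pa+mv)/(P+m)$ and $r=1/P-1/(P+m)$. Then
$$m\|v\|^2=(P+m)\|c\|^2-P\|a\|^2+\frac{\|c-a\|^2}{r},\qquad \frac{\|c-a\|^2}{r}\le m\|v-a\|^2.$$

**Proof.** Expanding the squares gives $P\|a\|^2+m\|v\|^2=(P+m)\|c\|^2+\frac{Pm}{P+m}\|v-a\|^2$. The last term equals $\|c-a\|^2/r$. □

## 3 An Accelerated Randomized BR Scheme

### 3.1 Description of algorithm

The scheme runs in stages, each divided into time slots. For an integer $W\ge2$, define
$$Q_t=t^3,\qquad q_t=Q_t-Q_{t-1},\qquad I_s=\{s+1,\dots,s+W\},\qquad m_s=Q_{s+W}-Q_s.$$
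We call $I_s$ a *window*. Note that $m_s=\sum_{t\in I_s}q_t$.

**Algorithm 1 (one stage).** The inputs are $x^0\in X$, $R\ge\|x^0-x^*\|_\infty$ and $W$. Set $T=W^2$, $\sigma^2=R^2/(nT)$ and $z^W=z^{W+1}=x^0$. Let $\Pi_i$ be the projection onto $Y_i=\{y\in X_i:\|y-x_i^0\|\le R\}$. All random draws below are independent.

1. Player $i$ draws $s_i$ uniformly from $\{W,\dots,2W-1\}$ and *owns* the windows $I_{s_i},I_{s_i+W},\dots$. In each owned window $I_s$ it draws one *active slot*, choosing $t$ with probability $q_t/m_s$.

2. For $t=W+1,\dots,T$, if $t$ is player $i$'s active slot in its window $I_s$, it draws a standard Gaussian $w_i^t\in\mathbb R^{n_i}$ and computes
$$u_i^t=\Pi_i\!\left[\frac{Q_tB_i(z^t)-Q_{t-1}B_i(z^{t-1})}{q_t}\right],\qquad y_i^t=u_i^t+\sigma w_i^t,\qquad v_i^t=\Pi_i[y_i^t].\tag{3}$$
It then broadcasts
$$z_i^{t+1}=\frac{Q_sz_i^t+m_sv_i^t}{Q_{s+W}}.\tag{4}$$
Inactive players keep $z_i^{t+1}=z_i^t$.

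3. Output $B(z^{T+1})$.

Every iterate is feasible. Each player solves at most $2W$ BR problems and broadcasts at most $W$ times.

### 3.2 Convergence analysis

After translating and scaling, assume that $x^*=0$ and $R=1$. Then $0\in Y_i$, and $Y_i$ has diameter at most $2$. Fix $p\ge2$ and suppose that
$$d\ge C_1\,nT^4p,\tag{5}$$
where $C_1$ is a sufficiently large absolute constant.

For the analysis, let the process continue beyond slot $T$. Define $u_i^t$ by (3) for every $i$ and $t$, whether or not the player is active. Let $J_s$ be the set of owners of $I_s$, and put
$$\bar r^t=\frac1{Q_t}-\frac1{Q_{t+1}},\qquad 
r_j^t=\begin{cases}\dfrac1{Q_s}-\dfrac1{Q_{s+W}}&\text{if $t$ is $j$'s active slot in its window }I_s,\\[4pt] 0&\text{if $j$ is inactive at }t.\end{cases}$$
Let $P_j=Q_s$, where $I_s$ is the first window of $j$ whose active slot exceeds $T$. This is the total weight in the average $z_j^{T+1}$.

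The first lemma says that the individual clocks, averaged over a player's rivals, imitate one common clock.

**Lemma 2.** With probability at least $1-3NTe^{-p}$, the following hold for every $i$:

(a) $\sum_ja_{ij}r_j^t\le(1+CT/t^2)\,\bar r^t$ for $2W\le t\le T$;

(b) $\sum_ja_{ij}/P_j\le(1+C/T)/Q_{T+1}$;

(c) $\sum_{j\in J_s}a_{ij}\le2/W$ for every $s\ge W$.

**Proof.** See Appendix A. □

Write $b_i^t=B_i(z^t)$ and define
$$\mathcal V_j=\sum_{t\le T,\ j\text{ active at }t}m_s\|v_j^t\|^2,\qquad 
\mathcal U_j=\sum_{t=W+1}^{T}q_t\|u_j^t\|^2,$$
$$\mathcal G_i=Q_{T+1}\|b_i^{T+1}\|^2+\sum_{t=2W}^{T}\frac{\|b_i^{t+1}-b_i^t\|^2}{\bar r^t}.$$
In $\mathcal V_j$, the index $s$ is that of $j$'s window containing $t$. Thus $\mathcal V_j$ measures the error of the plays actually made, while $\mathcal U_j$ measures the error of all marginal responses available to player $j$.

**Lemma 3.** On the event of Lemma 2, for every $i$,
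$$\mathcal U_i\le\mathcal G_i+CT^2\qquad\text{and}\qquad\mathcal G_i\le\sum_ja_{ij}\mathcal V_j+CT^2.$$

**Proof.** Let $\tilde b_i^t=(Q_tb_i^t-Q_{t-1}b_i^{t-1})/q_t$. Apply Lemma 1 with $P=Q_{t-1}$, $m=q_t$, $a=b_i^{t-1}$ and $v=\tilde b_i^t$. Summing over $t$ gives
$$\sum_{t=2W+1}^{T+1}q_t\|\tilde b_i^t\|^2=\mathcal G_i-Q_{2W}\|b_i^{2W}\|^2.$$
Since $0\in Y_i$, we have $\|u_i^t\|\le\|\tilde b_i^t\|$. The slots $t\le2W$ contribute at most $4Q_{2W}\le CT^2$ to $\mathcal U_i$. This proves the first inequality.

Let $D_j^t=\|z_j^{t+1}-z_j^t\|^2/r_j^t$ if $j$ is active at $t$, and $D_j^t=0$ otherwise. Applying Lemma 1 to (4) and summing gives
$$P_j\|z_j^{T+1}\|^2+\sum_{t\le T}D_j^t=\mathcal V_j+Q_{s_j}\|x_j^0\|^2\le\mathcal V_j+8W^3.\tag{6}$$
By (2), $B(0)=0$ and the Cauchy–Schwarz inequality,
$$\|b_i^{t+1}-b_i^t\|^2\le\Big(\sum_ja_{ij}r_j^t\Big)\sum_ja_{ij}D_j^t,\qquad 
\|b_i^{T+1}\|^2\le\Big(\sum_j\frac{a_{ij}}{P_j}\Big)\sum_ja_{ij}P_j\|z_j^{T+1}\|^2.$$
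Lemma 2 and (6) now yield
$$\mathcal G_i\le\sum_ja_{ij}\mathcal V_j+8W^3+\frac CT\sum_ja_{ij}P_j\|z_j^{T+1}\|^2+\sum_{t=2W}^T\frac{CT}{t^2}\sum_ja_{ij}D_j^t.$$
The third term is at most $CT^2$ because $P_j\le CT^3$. At an active slot, Lemma 1 gives
$$D_j^t\le4m_s=4Q_sQ_{s+W}\,r_j^t\le Ct^6r_j^t.$$
By Lemma 2(a), $\sum_ja_{ij}D_j^t\le Ct^6\bar r^t\le Ct^2$. The last term is therefore also at most $CT^2$. □

It remains to show that the plays are a fair sample of the marginal responses. This is the only place where the noise is needed.

**Lemma 4.** Outside an event of probability at most $NTe^{-p}$, the following holds whenever Lemma 2(c) does:
$$\sum_ja_{ij}\mathcal V_j\le\sum_ja_{ij}\mathcal U_j+CT^2\qquad\text{for every }i.$$

**Proof.** See Appendix B. □

### 3.3 Rate of convergence

**Proposition 1.** There is an absolute constant $C_0\ge1$ such that, under Assumption 1 and (5), with probability at least $1-4NTe^{-p}$,
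$$\|B(z^{T+1})-x^*\|_\infty\le C_0\frac{\sqrt\kappa}{W}R.$$

**Proof.** Let $\mathcal U=\max_i\mathcal U_i$. Lemmas 3 and 4 give $\mathcal G_i\le\rho\,\mathcal U+CT^2$ and $\mathcal U\le\rho\,\mathcal U+CT^2$. Hence $\mathcal U$ and every $\mathcal G_i$ are at most $C\kappa T^2$. Consequently,
$$\|b_i^{T+1}\|^2\le\mathcal G_i/Q_{T+1}\le C\kappa/W^2.\qquad\square$$

The *restarted scheme* runs $K=\lceil\log_2(R/\epsilon)\rceil$ stages with $W=\lceil4C_0\sqrt\kappa\rceil$. Stage $k$ starts from the previous output and uses the radius $R_k=2^{1-k}R$.

**Theorem 1 (Accelerated rate).** There is an absolute constant $C_2$ with the following property. Let Assumption 1 hold, and suppose that $\|x^0-x^*\|_\infty\le R$, $0<\epsilon\le R/2$ and $0<\delta\le1/2$. If
$$d\ge C_2\,n\kappa^4\Lambda,\qquad\text{where}\quad\Lambda=\ln\frac{N\kappa\log_2(R/\epsilon)}{\delta},\tag{7}$$
then, with probability at least $1-\delta$, the restarted scheme returns a profile $x$ with $\|x-x^*\|_\infty\le\epsilon$. It uses $O(\sqrt\kappa\log(R/\epsilon))$ best responses and broadcasts per player, and $O(\kappa\log(R/\epsilon))$ slots.

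**Proof.** Take $p=\ln(4NTK/\delta)$. Since $T\le C\kappa$ and $p\le C\Lambda$, condition (7) implies (5). Suppose that stage $k$ starts within $R_k$ of $x^*$. By Proposition 1, it ends within $R_k/4$ of $x^*$ with conditional probability at least $1-\delta/K$. A union bound completes the proof. □

A proximal outer loop, in the spirit of [25], removes the size condition at the price of a smaller gain.

**Corollary 1 (Games of any size).** In the setting of Theorem 1, but without (7), the same accuracy and confidence can be attained with
$$O\Big(\big(\sqrt\kappa+\kappa\,(n\Lambda/d)^{1/8}\big)\log(2\kappa)\log(R/\epsilon)\Big)$$
best responses per player.

**Proof.** Let $\lambda=\min\{\kappa,(d/(C_3n\Lambda))^{1/4}\}$ for a large absolute constant $C_3$. If $\lambda<2$, synchronous BR meets the bound, so assume that $\lambda\ge2$.

The proof of Theorem 1 uses only (1), (2), $a_{ii}=0$, the bound on the row sums, and $B(X)\subseteq X$. For $y\in X$, it therefore applies to the map $x\mapsto(1-1/\lambda)B(x)+y/\lambda$, with $\lambda$ in place of $\kappa$. Let $H(y)$ be the fixed point of this map. If $\|y-x^*\|_\infty\le r$, then (2) gives
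$$\|H(y)-x^*\|_\infty\le\frac{\kappa r}{\kappa+\lambda-1}\le\Big(1-\frac\lambda{4\kappa}\Big)r.$$
Starting from $y$ with radius $2r$, compute $H(y)$ to accuracy $\lambda r/(8\kappa)$. This takes $O(\sqrt\lambda\log(2\kappa))$ responses per player and multiplies the error bound by $1-\lambda/(8\kappa)$. Thus $O((\kappa/\lambda)\log(R/\epsilon))$ such calls suffice. Divide $\delta$ equally among them. The logarithm in (7) is then at most $C\Lambda$ for each call, so (7) holds when $C_3$ is large. □

### 3.4 Overall iteration complexity analysis

Suppose now that each player can only draw unbiased subgradients of its cost, with second moment at most $M^2$ on $X$. Let $\zeta=\min_i\zeta_i$. By [26, Lemma 1], $j$ projected SA steps with step sizes $1/(\zeta_i\ell)$, $\ell=1,\dots,j$, approximate $B_i(x)$ with mean-square error at most $4M^2/(\zeta^2j)$.

**Corollary 2 (Inexact responses).** Under the hypotheses of Theorem 1, every response can be computed by SA so that the output is within $\epsilon$ of $x^*$ with probability at least $1-2\delta$. The number of responses is unchanged, and each player takes
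$$O\Big(\sqrt\kappa\log\frac R\epsilon+\frac{Nn\kappa^4M^2}{\zeta^2\delta^2\epsilon^2}\Big)$$
stochastic gradient steps.

**Proof.** In stage $k$, compute each response from fresh samples with mean-square error at most $\alpha_k^2$, where
$$\alpha_k=\frac{\delta_kR_k}{\sqrt{NnW^7}},\qquad\delta_k=\frac\delta8\,2^{(k-K)/2}.$$
Since $Q_t/q_t\le T$, the resulting mean-square error in $u_i^t$ is at most $4T^2\alpha_k^2$.

Compare the joint law of the clocks and the vectors $y_i^t$ with its law under exact responses from the same input. A stage produces at most $NW$ such vectors. By convexity and the chain rule for relative entropy, the inexact law has divergence at most
$$NW\cdot\frac{4T^2\alpha_k^2}{2\sigma^2}=2\delta_k^2$$
from the exact law. By Pinsker's inequality, their total variation distance is at most $\delta_k$.

By Markov's inequality, the error in the final step $B(z^{T+1})$ exceeds $R_k/4$ with probability at most $16N\alpha_k^2/R_k^2\le\delta_k$. Hence stage $k$ ends within $R_k/2$ of $x^*$ except with probability $\delta/K+2\delta_k$. These probabilities sum to at most $2\delta$.

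Each player takes at most $\sum_k2W\lceil4M^2/(\zeta\alpha_k)^2\rceil$ steps. Since $R_k\ge2^{K-k}\epsilon$, summing a geometric series gives the stated bound. □

**Remark 1.** (i) The exponent of $1/\epsilon$ in Corollary 2 is exactly $2$. Its constant is large, and we claim no advantage over gradient schemes in sample count. The gain is in the number of subproblems and broadcasts.

(ii) The players need a common clock and bounds on $\kappa$ and $R$. If time-stamped broadcasts arrive within $\tau$ ticks, one may let each slot last $\tau+1$ ticks. The numbers of responses and samples are then unaffected by the delay.

## 4 Lower Bounds

The games in this section have $X_i=\mathbb R^n$, $g_i=0$ and
$$f_i(x)=\tfrac12\|x_i\|^2-\langle x_i,B_i(x)\rangle,$$
where $B_i$ satisfies (2) with $a_{ij}=\rho/(N-1)$ for $j\ne i$. Thus Assumption 1 holds and $d=N-1$. The cost $f_i(x)$, its gradient in $x_i$ and every proximal best response can be computed from $B_i(x)$. The bounds therefore cover those oracles too. We take $x^0=0$.

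### 4.1 Arbitrary schemes

**Theorem 2.** Let $N\ge2$, $\kappa\ge36$ and $R\ge6\epsilon$. There is a family of games with $\|x^*\|_\infty=R$ and
$$n=O\big(\kappa^{3/2}\ln(R/\epsilon)\,\ln(N\kappa\ln(R/\epsilon))\big)$$
with the following property. For every randomized scheme that makes at most $\frac1{24}N\sqrt\kappa\,\ln(R/(2\epsilon))$ queries, some game in the family gives $\|x-x^*\|_\infty>\epsilon$ with probability at least $3/4$, where $x$ is the output.

**Proof.** *Step 1: Construction.* Set
$$\theta=1-\frac3{\sqrt\kappa},\qquad L_0=\Big\lfloor\frac{\sqrt\kappa}6\ln\frac R{2\epsilon}\Big\rfloor,\qquad L=L_0+\lceil\sqrt\kappa\rceil,\qquad n_0=\lceil2\kappa\ln(4N^2L^2)\rceil.$$
Here $L_0\ge1$, so the query budget is at most $L_0N/2$. Let $c_l=c_1\theta^{l-1}$, scaled so that $\sum_{l=1}^Lc_l^2=R^2$.

A strategy $x_j$ consists of $L$ *levels* $x_{j,l}\in\mathbb R^{n_0}$, so $n=Ln_0$. Draw independent uniform unit vectors $e_{j,l}\in\mathbb R^{n_0}$, and define
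$$h_{j,l}=\big(\rho c_l-\|x_{j,l}-c_le_{j,l}\|\big)_+ .$$
Put $\nu=1/\rho-\rho$ and $\bar\Phi_l=\nu\sum_{k=l+1}^Lc_k$. For player $i$, let $\Phi_0=\bar\Phi_0$, $\Phi_L=0$ and
$$\Phi_l=\Big(\bar\Phi_l-\frac1{2(N-1)}\sum_{j\ne i}\big(\rho(c_l-c_{l+1})-h_{j,l}+h_{j,l+1}\big)_+\Big)_+,\qquad1\le l<L.$$
Finally, define
$$\Psi_l=\rho\Big(\frac1{N-1}\sum_{j\ne i}h_{j,l}+\Phi_{l-1}-\Phi_l\Big),\qquad B_i(x)=(\Psi_l\,e_{i,l})_{l=1}^L.$$

*Step 2: Admissibility.* The map $x_j\mapsto h_j=(h_{j,l})_l$ is $1$-Lipschitz. With the other players fixed, $\Psi$ is continuous and piecewise affine in $h_j$. On each piece its Jacobian is
$$\frac\rho{N-1}(I-D^\top ED),$$
where $(Dh)_l=h_l-h_{l+1}$ and $E$ is diagonal with entries in $\{0,\frac12\}$. Since $\|D\|^2\le4$, the symmetric matrix $I-D^\top ED$ has norm at most $1$. Changing one player at a time proves (2).

At the profile $x_{j,l}=c_le_{j,l}$ we have $h_{j,l}=\rho c_l$ and $\Phi_l=\bar\Phi_l$. Hence $\Psi_l=\rho(\rho+\nu)c_l=c_l$. This profile is therefore $x^*$, and $\|x^*\|_\infty=R$.

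*Step 3: A majority is needed at each level.* Let $1\le l<L$. We claim that
$$\Phi_l=0\quad\text{if at least half of the rivals of $i$ have }h_{j,l}=0.\tag{8}$$
In that case the quantity subtracted from $\bar\Phi_l$ is at least $\rho c_l(1-\theta)/4$. On the other hand, $\bar\Phi_l\le\nu c_l/(1-\theta)$. The claim follows from
$$\frac{4\nu}\rho\le\frac8{\kappa\rho^2}\le\frac9\kappa=(1-\theta)^2.$$

*Step 4: A simulated oracle.* Maintain a set of *revealed* pairs $(j,l)$, initially empty. Answer a query $(i,x)$ by the formulas above, but replace $h_{j,l}$ by $0$ for every unrevealed pair. Then declare $(i,l)$ revealed whenever $\Psi_l\ne0$. Given the simulated history, the unrevealed vectors remain independent and uniform.

The inequality $h_{j,l}>0$ implies that $x_{j,l}\ne0$ and
$$\langle x_{j,l},e_{j,l}\rangle/\|x_{j,l}\|>\sqrt{1-\rho^2}\ge\kappa^{-1/2}.$$
For a uniform unit vector $e\in\mathbb R^{n_0}$ and a fixed unit vector $a$, we have $\mathbb P(\langle a,e\rangle\ge t)\le e^{-n_0t^2/2}$ [27, Lemma 2.2]. Including the output, the scheme produces at most $NL$ profiles. Hence, with probability at least
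$$1-N^2L^2e^{-n_0/(2\kappa)}\ge\tfrac34,$$
every pair has $h_{j,l}=0$ at every profile produced while that pair is unrevealed. On this event the simulated run and the true run coincide.

*Step 5: Counting queries.* Let $t_l$ be the first simulated query that reveals a pair at level $l$. Consider query $t_l$ for $l\ge2$. There every $h_{j,l}$ is replaced by zero, so $\Phi_l=0$. Since $\Psi_l\ne0$, we must have $\Phi_{l-1}>0$.

By (8), more than $(N-1)/2$ players, and thus at least $N/2$, already have level $l-1$ revealed. Each of them required a separate query. Therefore $t_l\ge t_{l-1}+N/2$, and no level above $L_0$ is revealed within the budget.

On the event of Step 4, the output thus satisfies $\|x_{i,l}-x^*_{i,l}\|\ge\rho c_l$ for all $l>L_0$. Since $\theta^{2\lceil\sqrt\kappa\rceil}\le e^{-6}$ and $\ln(1/\theta)\le6/\sqrt\kappa$,
$$\|x_i-x_i^*\|\ge\rho\sqrt{1-e^{-6}}\;\theta^{L_0}R\ge0.9\cdot2\epsilon>\epsilon.$$
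Averaging over the vectors $e_{j,l}$ gives a fixed game on which the scheme fails with probability at least $3/4$. □

### 4.2 Synchronous schemes

The next result is the classical resisting-oracle bound [7]. We verify that it remains valid when every player is small.

**Proposition 2.** Let $N\ge2$, and let $K\ge1$ and $n\ge2(K+\lceil\kappa\rceil)$ be integers. For every deterministic synchronous scheme with $K$ rounds, there is a game with $\|x^*\|_\infty=R$ on which the output has error at least $0.9\rho^KR$.

**Proof.** Let $L=K+\lceil\kappa\rceil$ and $c_l=c_1\rho^{l-1}$, with $\sum_{l\le L}c_l^2=R^2$. For orthonormal vectors $e_{j,1},\dots,e_{j,L}\in\mathbb R^n$, put
$$B_i(x)=c_1e_{i,1}+\frac\rho{N-1}\sum_{l<L}\sum_{j\ne i}\langle e_{j,l},x_j\rangle\,e_{i,l+1}.$$
Then (2) holds and $x_i^*=\sum_lc_le_{i,l}$.

Let $x^1,\dots,x^K$ be the queried profiles and $x^{K+1}$ the output. Choose $e_{j,l}$ orthogonal to player $j$'s earlier vectors and to $x_j^1,\dots,x_j^{\min\{l,K+1\}}$. This is possible because $n>K+L$. The choices are consistent because the answer in round $k$ involves only vectors with $l\le k$.

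The output is orthogonal to every $e_{i,l}$ with $l>K$. Its squared error is therefore at least $\sum_{l>K}c_l^2\ge(1-e^{-2})\rho^{2K}R^2$. □

**Corollary 3 (BR complexity of large games).** Fix $\kappa\ge36$ and $R\ge6\epsilon$. Let $N$ be sufficiently large, and let $n$ be the order of dimension given in Theorem 2, with a sufficiently large constant. Consider all games satisfying Assumption 1 with $d=N-1$ and $\|x^0-x^*\|_\infty\le R$. The optimal number of queries for reaching accuracy $\epsilon$ is
$$\Theta\big(N\sqrt\kappa\log(R/\epsilon)\big)$$
for randomized schemes with success probability $1/2$. For deterministic synchronous schemes it is $\Theta(N\kappa\log(R/\epsilon))$.

**Proof.** For fixed $\kappa$ and $R/\epsilon$, the dimension $n$ grows logarithmically in $N$. Hence (7) holds for large $N$, and the first claim follows from Theorems 1 and 2. The second follows from Picard iteration and Proposition 2, since $\ln(1/\rho)\le1/(\kappa-1)$. □

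## 5 Concluding Remarks

In large diagonally dominant games, randomized asynchronous play reduces the work of each player from order $\kappa$ to order $\sqrt\kappa$ per digit of accuracy, and no further reduction is possible. The rate familiar from accelerated convex minimization is thus available without a potential function.

The size condition (7) is demanding, and we do not claim that it is sharp. Some such condition is unavoidable, since in a two-player game every scheme can be simulated synchronously with at most twice as many queries. We do not know whether the dependence on $n$ or the added noise can be removed. The complexity of deterministic asynchronous schemes also remains open.

## Appendix A: Proof of Lemma 2

For $t\ge2W$, player $j$ owns each window containing $t$ with probability $1/W$. Therefore
$$\mathbb E\,r_j^t=\frac1W\sum_{s=t-W}^{t-1}\frac{q_t}{m_s}\cdot\frac{m_s}{Q_sQ_{s+W}}=\frac{q_t}{t^6}\cdot\frac1W\sum_{k=1}^W(1+\varepsilon_k)^{-3},$$
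where
$$\varepsilon_k=\frac{W-2k}t-\frac{k(W-k)}{t^2}.$$
We have $\varepsilon_k\ge-1/2$ and $|\varepsilon_k|\le CW/t$. The average of $W-2k$ over $k$ equals $-1$. Use the bounds $(1+\varepsilon_k)^{-3}\le1-3\varepsilon_k+C\varepsilon_k^2$ and $\bar r^t\ge q_tt^{-6}(1+1/t)^{-3}$. They give
$$\mathbb E\,r_j^t\le\big(1+C/t+CT/t^2\big)\bar r^t.\tag{9}$$
The clocks of different players are independent, and $\sum_ja_{ij}^2\le1/d$ by (1).

(a) For $2W\le t\le T$, we have $0\le r_j^t/\bar r^t\le CW$. By Hoeffding's inequality, $\sum_ja_{ij}r_j^t/\bar r^t$ exceeds its mean by more than $1/T$ with probability at most $\exp(-d/(CT^3))\le e^{-p}$. Now use (9) and $1/T\le1/t\le T/t^2$.

(b) Telescoping gives $1/P_j=\sum_{t>T}r_j^t$. By (9), $\mathbb E[1/P_j]\le(1+C/T)/Q_{T+1}$. Also $0\le Q_{T+1}/P_j\le C$. Hoeffding's inequality bounds the probability of a deviation of $1/T$ in $Q_{T+1}\sum_ja_{ij}/P_j$ by $\exp(-d/(CT^2))\le e^{-p}$.

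(c) The sum has mean at most $1/W$. It exceeds $2/W$ with probability at most $\exp(-2d/W^2)\le e^{-p}$. There are at most $W$ distinct sets $J_s$.

A union bound over fewer than $3NT$ events completes the proof. □

## Appendix B: Proof of Lemma 4

*Step 1: Reduction to one window.* For $W\le s<T$ and $j\in J_s$, let $\tau_j$ be the active slot of $j$ in $I_s$. Suppressing the dependence on $s$, define
$$\phi_j=\mathbf 1\{\tau_j\le T\}\,\|v_j^{\tau_j}\|^2-\sum_{t\in I_s,\ t\le T}\frac{q_t}{m_s}\|u_j^t\|^2-\frac1T.$$
Then $|\phi_j|\le5$. Fix $i$ and $s$, and put
$$\pi_j=\frac{Wa_{ij}}2,\qquad S=\sum_{j\in J_s}\pi_j\phi_j.$$
Under Lemma 2(c), $\sum_{j\in J_s}\pi_j\le1$. We will show that in this case $S\le C/T$ except with probability $e^{-p}$.

This suffices. A union bound makes the estimate valid for all $i$ and $s$. Since $m_s\le12WT^2$, we then obtain
$$\sum_ja_{ij}(\mathcal V_j-\mathcal U_j)\le\sum_{s=W}^{T-1}m_s\sum_{j\in J_s}a_{ij}\Big(\phi_j+\frac1T\Big)\le\sum_{s=W}^{T-1}\frac{Cm_s}{WT}\le CT^2.$$

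For the rest of the proof, condition on all the $s_k$, on the noise up to slot $s$, and on all active slots other than $(\tau_j)_{j\in J_s}$. This fixes $z^s$, $z^{s+1}$ and whether Lemma 2(c) holds. Write $\mathbb P$ and $\mathbb E$ for the conditional law and expectation.

*Step 2: The influence of one player.* Let $\omega_k$ be the record of player $k$ in $I_s$. It consists of that player's active slots, of which there are at most two, and the corresponding vectors $y_k^t$. For $t\in I_s$, the strategy $z_k^t$ is a function of $\omega_k$. Since $B_k$ does not depend on $x_k$, the vector $u_k^t$ is a function of $\omega_{-k}$.

Fix $j\in J_s$. Let $u_k^{t,j}$ be given by (3), but with player $j$'s strategy frozen at $z_j^{s+1}$ from slot $s+1$ onward. It does not depend on $\omega_j$.

Player $j$ moves once in $I_s$, by at most $2m_s/Q_{s+W}\le6W/s$. Also $Q_t/q_t\le t\le2s$ for $t\in I_s$. Hence (2) gives
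$$\|u_k^t-u_k^{t,j}\|\le24W a_{kj}.\tag{10}$$

Define $S^j$ by deleting the $j$th term of $S$ and replacing $u_k^t$ by $u_k^{t,j}$ in the other terms. The vectors $v_k^{\tau_k}$ are left unchanged. Then $S^j$ is a function of $\omega_{-j}$. All these vectors have norm at most $2$, so (1) and (10) imply
$$|S-S^j|\le5\pi_j+96W\sum_{k\in J_s}\pi_ka_{kj}\le\Delta:=\frac{100W}d.$$
By (5), $p\Delta\le T^{-2}$.

*Step 3: Change of measure.* Let $\mathbb P_j$ be the law of the records when every player $k\ne j$ uses $y_k^t=u_k^{t,j}+\sigma w_k^t$, while player $j$ follows (3). Under $\mathbb P_j$, the records $\omega_{-j}$ are independent of $j$'s active slot and noise.

Given $\omega_{-j}$, the vectors $u_j^t$ are therefore fixed, and $\tau_j=t$ with probability $q_t/m_s$. Moreover, $\|v_j^t\|\le\|y_j^t\|$ and $n\sigma^2=1/T$. It follows that
$$\mathbb E_j[\phi_j\mid\omega_{-j}]\le0.\tag{11}$$

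The active slots have the same distribution under both laws. Multiplying the conditional Gaussian densities gives
$$M_j:=\frac{d\mathbb P_j}{d\mathbb P}=e^{Z-V/2},\qquad Z=\sum\langle\eta_k^t,w_k^t\rangle,\qquad V=\sum\|\eta_k^t\|^2.$$
Here $\eta_k^t=(u_k^{t,j}-u_k^t)/\sigma$, and the sums run over the active slots in $I_s$ of the players $k\ne j$. By (1), (10) and (5), we have the deterministic bounds
$$V\le\bar V:=CnT^2/d,\qquad p\bar V\le T^{-2}.$$

Given the active slots, $\eta_k^t$ depends only on noise from earlier slots. Thus $e^{\lambda Z-\lambda^2V/2}$ has mean one, and $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\bar V/2}$ for every real $\lambda$. Consequently,
$$\|Z\|_{L^{2p}}\le C\sqrt{p\bar V},\qquad\|M_j\|_{L^{2p}}\le e^{p\bar V}.$$
The inequality $|1-e^x|\le|x|(1+e^x)$ and Hölder's inequality now give
$$\|1-M_j\|_{L^p}\le C/T.\tag{12}$$

*Step 4: Moments.* Let $\beta=\|S_+\|_{L^p}$ and $G_j=(S^j_+)^{p-1}$. The variable $G_j$ is a nonnegative function of $\omega_{-j}$. By (11), (12) and Hölder's inequality,
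$$\mathbb E[\phi_jG_j]=\mathbb E_j[\phi_jG_j]+\mathbb E[\phi_jG_j(1-M_j)]\le\frac CT(\beta+\Delta)^{p-1}.$$
The mean value theorem gives $|S_+^{p-1}-G_j|\le p\Delta(S_++\Delta)^{p-2}$. Therefore
$$\beta^p=\sum_{j\in J_s}\pi_j\,\mathbb E[\phi_jS_+^{p-1}]\le5p\Delta(\beta+\Delta)^{p-2}+\frac CT(\beta+\Delta)^{p-1}.$$
If $\beta\le p\Delta$, then $\beta\le1/T$. Otherwise $(1+\Delta/\beta)^p\le e$, and the last display yields $\beta^2\le5e/T^2+C\beta/T$. In both cases $\beta\le C/T$.

Markov's inequality gives $\mathbb P(S>e\beta)\le e^{-p}$, as required in Step 1. □
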